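# Polynomial Time Reconstruction of Depth-3 Circuits with Bounded Top Fan-in over Every Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic polynomial time algorithms that learn, from black-box access, a depth-3 arithmetic circuit with a constant number $k$ of multiplication gates over a finite field $\mathbb F$. No assumption is made on the characteristic or on the rank of the circuit. For circuits of degree $d$ in $n$ variables we prove the following.

1. Over every finite field, an algebraic branching program for the hidden polynomial can be found in time $\mathrm{poly}(n,\log|\mathbb F|)\cdot(d+k)^{O(k^6)}$.
2. Over every fixed finite field, a polynomial size depth-3 circuit for it, with coefficients in a small extension field, can be found in time $\mathrm{poly}(n,d)$.

Both results extend to the generalized depth-3 circuits of Karnin and Shpilka.

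The algorithm of Karnin and Shpilka is quasi-polynomial in $d$ and $|\mathbb F|$. The recent algorithm of Saraf, Shringi and Varadarajan is also quasi-polynomial, and it needs randomness and large characteristic. Those algorithms output generalized depth-3 circuits of quasi-polynomial size.

Our algorithms do not look for the multiplication gates. They find the orders to which the polynomial vanishes along subspaces of small co-dimension. A *separation lemma* shows that these orders, together with one low dimensional restriction, determine the polynomial through a linear recurrence.

## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial $f$ at points of our choice. We are promised that $f$ has a small circuit of a certain type, and we have to produce a small circuit for $f$. This paper treats depth-3 circuits with few multiplication gates over finite fields. Karnin and Shpilka [KS09] gave a quasi-polynomial time algorithm for this class. We show that polynomial time suffices.

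### 1.1 Depth-3 circuits

A $\Sigma\Pi\Sigma(k)$ circuit is a sum of $k$ products of affine functions. Following [KS09], a *generalized* depth-3 circuit, or $\Sigma\Pi\Sigma(k,d,\rho)$ circuit, is an expression

$$f=\sum_{i=1}^k\Big(\prod_j L_{i,j}\Big)\cdot h_i(\tilde L_{i,1},\dots,\tilde L_{i,\rho}).\tag{1}$$

Here the $L_{i,j}$ and $\tilde L_{i,j}$ are affine functions of $x_1,\dots,x_n$, the $h_i$ are arbitrary polynomials, and every summand, or *gate*, has degree at most $d$. Ordinary circuits have $\rho=0$.

An *algebraic branching program* (ABP) is an acyclic directed graph whose edges are labelled by affine functions. It computes the sum, over all paths from its source to its sink, of the product of the labels. An ABP converts to an arithmetic circuit with polynomial overhead.

### 1.2 Statement of our results

Theorem 1 of [KS09] reconstructs (1) in time $\mathrm{poly}(n)\cdot\exp\big(\log|\mathbb F|\cdot(\log d)^{O(k^3)}\rho^{O(k)}\big)$. Its output is a generalized circuit in which $\rho$ has grown by a polylogarithmic amount, so the output too may have quasi-polynomial size. Throughout the paper we set

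$$r=k(\rho+1)+1.$$

**Theorem 1.** *Let $f$ be an $n$-variate polynomial computed by a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over a finite field $\mathbb F$. There is a deterministic algorithm that, given $n,k,d,\rho$ and a black box for $f$, outputs an ABP over $\mathbb F$ computing $f$ in time*

$$\mathrm{poly}(n,\log|\mathbb F|)\cdot(d+r)^{O(r^6)}.$$

*It makes $n^2(d+r)^{O(r^2)}$ non-adaptive queries. When $\mathbb F$ is small, the queries come from an extension field of size $\mathrm{poly}(n)\cdot(d+r)^{O(r^3)}$.*

The running time is polynomial for constant $k$ and $\rho$, and it remains quasi-polynomial when both are polylogarithmic. Over a fixed field, such as $\mathbb F_2$, we can also keep the output at depth 3.

**Theorem 2.** *Fix $k$, $\rho$ and a finite field $\mathbb F$. There is a deterministic algorithm that, given $n,d$ and a black box for an $n$-variate $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over $\mathbb F$, outputs in time $\mathrm{poly}(n,d)$ an equivalent depth-3 circuit with $\mathrm{poly}(d)$ multiplication gates. The queries and the coefficients of the output lie in an extension field of size $\mathrm{poly}(n,d)$.*

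Neither algorithm is proper. In particular, unlike [KS09], we do not present $f$ as a sum of $k$ generalized gates. The exponent in Theorem 2 depends on $|\mathbb F|$, and we do not know how to obtain depth-3 output within the time bound of Theorem 1.

### 1.3 Related works

Shpilka [Shp09] gave a quasi-polynomial algorithm for $k=2$, which [KS09] extended to constant $k$. For $k=2$, Sinha gave randomized algorithms in characteristic zero [Sin16] and over finite fields [Sin22]. The latter takes polynomial time when the rank of the circuit is $\Omega(\log^3d)$, and quasi-polynomial time for smaller ranks that are at least 5. Saraf and Shringi [SS25] handled $k=3$ over $\mathbb R$ and $\mathbb C$ in quasi-polynomial time.

The closest work is that of Saraf, Shringi and Varadarajan [SSV25]. For every constant $k$ they give a randomized quasi-polynomial algorithm over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic, which outputs a generalized circuit. To our knowledge, no polynomial time algorithm was known for all $\Sigma\Pi\Sigma(2)$ circuits over $\mathbb F_2$, with any type of output.

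Polynomial time algorithms are known for multilinear $\Sigma\Pi\Sigma(k)$ circuits [KS09, BSV21, PSV24]. Branching programs already serve as the output in [BBB+00], for set-multilinear circuits. Volkovich [Vol16] showed that deterministic *proper* reconstruction in time polynomial in $\log|\mathbb F|$ would give an equally efficient deterministic algorithm for square roots in $\mathbb F$.

### 1.4 Our Techniques

Like [Shp09, KS09], we restrict $f$ to a rank preserving subspace and lift what we find there one coordinate at a time. Like [Sin22, SS25, SSV25], we solve polynomial equations to find subspaces on which $f$ vanishes. Those works use such subspaces to locate the gates. We use them, with multiplicities, as interpolation conditions. There are two main new ingredients.

**Separation lemma.** Give positive weights to at most $r$ linear forms. This defines a weighted order of vanishing along their common zero set. We show that every nonzero $g$ of degree less than $d$ has smaller order than $f$ for some such weighting. The proof counts zeros along a curve on which all the gates are proportional. It needs no rank bound and no derivatives, so the characteristic plays no role.

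**Lifting of minimal conditions.** The subspaces on which $f$ vanishes may come in infinite families. We show that a vanishing condition with no superfluous linear form lies in the span of $O(r^2)$ forms of the circuit. It therefore lifts uniquely from the restriction to the whole space.

Together these give polynomially many linear conditions that $f$ satisfies and that no nonzero polynomial of lower degree satisfies. The conditions express each Taylor coefficient of $f$ around the subspace linearly in the earlier ones, and this recurrence is the ABP. Recurrences of a different kind, coming from Wronskians, have recently been used to reconstruct sums of powers (see [KST26, Section 1.2.1]).

For Theorem 2 we turn the Chinese remaindering recursion of Kayal and Saxena [KS07] into an interpolation formula. We find a suitable recursion tree by dynamic programming.

### 1.5 Organization

Section 2 fixes notation, and Section 3 studies vanishing conditions. Theorems 1 and 2 are proved in Sections 4 and 5. Appendix A contains two standard tools for computing in an algebraic closure.

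## 2 Preliminaries

A *form* is a homogeneous linear polynomial. Let $K$ be a field. For a space $A$ of forms, $K[A]$ is the subalgebra that it generates. For an ideal $J$ of $K[A]$, we write $\langle J\rangle$ for the ideal that $J$ generates in the whole polynomial ring.

Complete a basis of $A$ by variables $y$. A polynomial is in $\langle J\rangle$ if and only if all its coefficients, as a polynomial in $y$, are in $J$. Choosing $y$ suitably gives the following.

**Fact 2.1.** *A form outside $A$ is not a zero divisor modulo $\langle J\rangle$. For every space $B$ of forms, $\langle J\rangle\cap K[B]\subseteq\langle J\cap K[A\cap B]\rangle$.*

We also use Bézout's inequality [Hei83]: the sum of the degrees of the components of an intersection of varieties is at most the product of their degrees.

### 2.1 Generalized Depth-3 Circuits

Assume $d\ge2$, and replace $f$ by $x_0^df(x/x_0)$. A query to this polynomial costs $d+1$ queries to $f$, by interpolation on a line through the origin. At the end we set $x_0=1$. Let $H$ be spanned by $x_0$ and the linear parts of the $\tilde L_{i,j}$. After renaming the variables,

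$$f=\sum_i h_iN_i,\qquad k+\dim H\le r.\tag{2}$$

Here there are at most $k$ gates, each nonzero and homogeneous of degree $d$. Each $h_i$ lies in $\mathbb F[H]$, and each $N_i$ is a product of forms.

Let $\mathcal L$ consist of the factors of the $N_i$ and a basis of $H$, so that $|\mathcal L|\le rd$. An *$m$-span* is a space $H+\mathrm{span}(T)$ with $T\subseteq\mathcal L$ and $|T|\le m$. There are at most $(rd+1)^m$ of them. A linear substitution turns (2) into an expression of the same type, whose $m$-spans are images of $m$-spans.

We may enlarge $\mathbb F$ to an extension of the size allowed in Theorem 1, found by exhaustive search. An ABP for $f$ over the extension gives one over $\mathbb F$, by replacing every coefficient with the matrix of multiplication by it. So we assume that $\mathbb F$ has as many elements as we use.

### 2.2 Rank Preserving Subspaces

Fix $t\ge(2k+1)r$, and add dummy variables so that $n\ge t$. Let $\Psi_\alpha$ be the $n\times t$ matrix $(\alpha^{ij})$. Put $\varphi_\alpha(g)=g(\Psi_\alpha z)$, where $z=(z_1,\dots,z_t)$. The next lemma is due to Gabizon and Raz [GR08], and was applied to depth-3 circuits in [KS08].

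**Lemma 2.2.** *On any given space of forms of dimension $a\le t$, the map $\varphi_\alpha$ is injective for all but at most $nt^2$ values of $\alpha$.*

*Proof.* Identify $\sum c_ix_i$ with $\sum c_iX^i$, and take a basis $p_1,\dots,p_a$ with distinct degrees. The relevant minor is $\det(p_b(\alpha^j))_{b,j\le a}$. Exactly one permutation contributes to its highest power of $\alpha$, and that power is at most $nt^2$. □

Call $\alpha$ *good* if $\varphi_\alpha$ is injective on every $(t-r)$-span and on $\mathrm{span}(x_1,\dots,x_t)$. The second requirement makes $\varphi_\alpha$ onto. Fix a set $\Omega$ of $nt^2(rd+1)^t+1$ field elements. By the lemma it contains a good $\alpha$. We drop the subscript when $\alpha$ is fixed.

## 3 Vanishing Conditions

In this section $K$ is any field and $f$ is as in (2), over $K$.

**Definition 3.1.** *A* condition *for $f$ is a pair $(A,J)$, where $A$ is a space of forms, $J$ is an ideal of $K[A]$, and $f\in\langle J\rangle$. It is* minimal *if $f\notin\langle J\cap K[A_0]\rangle$ for every proper subspace $A_0\subset A$.*

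### 3.1 Testing a Condition

The following is the variable reduction of Saxena and Seshadhri [SS12], stated modulo an arbitrary ideal. The proof is the Chinese remaindering argument of [KS07, SS12].

**Lemma 3.2.** *Let $J$ be an ideal of $K[A]$. Let $\varphi$ be a linear substitution that is injective on $A+B$ for every $k$-span $B$. If $\varphi(f)\in\langle\varphi(J)\rangle$, then $f\in\langle J\rangle$.*

*Proof.* We use induction on $k$, the case of no gates being trivial. Enlarge $A$ to contain $H$, and extend $J$ accordingly. Write every gate as an element of $K[A]$ times a product of forms outside $A$. Let $N$ be the longest of these products, and let $\delta=\deg N$. Group its factors $\ell$ according to the space $A+\ell$. This gives $N=\prod_cQ_c$ with $Q_c\in K[A+\ell_c]$, where the spaces $A+\ell_c$ are distinct.

Let $J_c$ be the ideal of $K[A+\ell_c]$ generated by $J$ and $Q_c$. The gate containing $N$ lies in $\langle J_c\rangle$. The induction hypothesis, applied to the sum of the other gates, gives $f\in\langle J_c\rangle$. By Fact 2.1, $Q_{c'}$ is not a zero divisor modulo $\langle J_c\rangle$ when $c'\neq c$. We can therefore divide by the $Q_c$ one after another, and get $f\equiv qN \pmod{\langle J\rangle}$ for some $q$.

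Work in $(K[A]/J)[y]$, where $y$ completes a basis of $A$. The top $y$-degree part of $N$ is a product of nonzero forms in $y$, so it is not a zero divisor. As $\deg_yf\le\delta$, we may take $q\in K[A]$.

Now $\varphi(q)\varphi(N)\in\langle\varphi(J)\rangle$, and the factors of $\varphi(N)$ lie outside $\varphi(A)$. Hence $\varphi(q)\in\varphi(J)$. Since $\varphi$ is injective on $K[A]$, we get $q\in J$. □

Combining this with Lemma 2.2 gives a deterministic test.

**Corollary 3.3.** *If $\dim A\le r$, then $f\in\langle J\rangle$ if and only if $\varphi_\alpha(f)\in\langle\varphi_\alpha(J)\rangle$ for every $\alpha\in\Omega$.*

For homogeneous $J$, each of these memberships is a linear system on polynomials of degree $d$ in $t$ variables. Taking $J=0$ tests whether $f=0$, so our algorithms may assume $f\ne0$. Then $\varphi_\alpha(f)\neq0$ for every good $\alpha$.

### 3.2 Minimal Conditions Lie in Small Spans

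The greedy step of the next proof resembles the construction of the nucleus in [SS13].

**Lemma 3.4.** *If $(A,J)$ is a minimal condition for $f$ and $\dim A=a$, then $A$ is contained in a $ka$-span.*

*Proof.* Start with $B=H$. As long as adding at most $k$ forms of $\mathcal L$ to $B$ enlarges $A\cap B$, add them. This happens at most $a$ times, so the final $B$ is a $ka$-span.

Write $A=(A\cap B)\oplus W$. By the stopping rule, $W\cap(B+B')=0$ for every $k$-span $B'$. Decompose the space of all forms as $B\oplus W\oplus Y$. Let $\pi$ be the substitution that kills $W$ and fixes $B$ and $Y$. It is injective on every such $B+B'$.

Define two ideals:

- $I\subseteq K[B]$ is generated by the coefficients of $f$ as a polynomial in $W$ and $Y$.
- $I'\subseteq K[B+W]$ is generated by the coefficients of $f$ as a polynomial in $Y$.

Both are homogeneous. Put $I_1=I\cdot K[B+W]$. Clearly $I'\subseteq I_1$, and we claim that equality holds.

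We have $\pi(f)\in\langle\pi(I')\rangle$, where $\pi(I')$ is an ideal of $K[B]$ fixed by $\pi$. Lemma 3.2 gives $f\in\langle\pi(I')\rangle$, that is, $I\subseteq\pi(I')$. So every $g\in I$ equals $\pi(g')$ for some $g'\in I'$. The coefficients of $g'$ as a polynomial in $W$ lie in $I$, so $g'-g\in W\cdot I_1$. Thus $I_1=I'+W\cdot I_1$. Iterating gives $I_1=I'+W^jI_1$ for all $j$, and comparing degrees proves the claim.

Since $f\in\langle J\rangle$ and $A\subseteq B+W$, we have $I'\subseteq\langle J\rangle$. Hence $I\subseteq\langle J\rangle\cap K[B]$. By Fact 2.1, $f\in\langle I\rangle\subseteq\langle J\cap K[A\cap B]\rangle$. Minimality forces $A\subseteq B$. □

### 3.3 Uniqueness of the Lift

**Lemma 3.5.** *Let $\alpha$ be good. Let $(A,J)$ be a minimal condition for $\varphi(f)$, where $A$ has a basis $\ell_1,\dots,\ell_a$ and $a\le r$.*

1. *There are a $kr$-span $B$ and a linear map $\lambda:A\to B$ such that $\varphi\circ\lambda$ is the identity and $f\in\langle\lambda(J)\rangle$.*
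2. *For $e\in K^n$, there is exactly one $c\in K^a$ such that $f(\Psi z+se)\in K[z,s]$ lies in the ideal generated by the image of $J$ under $\ell_j\mapsto\ell_j+c_js$. It is given by $c_j=\lambda(\ell_j)(e)$.*

*Proof.* Lemma 3.4, applied to $\varphi(f)$, gives a $kr$-span $B$ with $A\subseteq\varphi(B)$. The map $\varphi$ is injective on all $2kr$-spans. This defines $\lambda$, and Lemma 3.2 gives $f\in\langle\lambda(J)\rangle$.

Let $\varphi'$ be the substitution $x=\Psi z+se$. Applying it to the last membership shows that the stated $c$ works.

Conversely, suppose that $c$ works, and let $(A',J')$ be the resulting condition for $\varphi'(f)$. It is minimal, because setting $s=0$ would turn a smaller condition into one that contradicts the minimality of $(A,J)$. By Lemma 3.4 there are $b_1,\dots,b_a$ in some $kr$-span $B'$ with $\varphi'(b_j)=\ell_j+c_js$. Then $\varphi(b_j)=\ell_j$. Since $\varphi$ is injective on $B+B'$, we get $b_j=\lambda(\ell_j)$, and so $c_j=\lambda(\ell_j)(e)$. □

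## 4 Reconstructing $\Sigma\Pi\Sigma(k,d,\rho)$ Circuits

In this section we prove Theorem 1. Let $K$ be the algebraic closure of $\mathbb F$, and let $t=(2k+1)r$. We first show that any polynomial of degree less than $d$ violates a simple condition for $f$. We then find such conditions, and finally combine them into an ABP.

### 4.1 The Separation Lemma

**Definition 4.1.** *Let $\ell=(\ell_1,\dots,\ell_a)$ be independent forms, and let $w_1,\dots,w_a,m$ be positive integers. Then $J(\ell,w,m)$ is the ideal of $K[\ell_1,\dots,\ell_a]$ spanned by the monomials $\ell^\beta$ with $\sum_jw_j\beta_j\ge m$.*

**Lemma 4.2 (Separation).** *Let $f\ne0$ be as in (2), in more than $r$ variables. Let $g\neq0$ be homogeneous of degree less than $d$. Then there are $\ell,w,m$, with $1\le a\le r$ and $w_j,m\le d^k$, such that $\langle J(\ell,w,m)\rangle$ contains $f$ but not $g$.*

The proof is in the spirit of the classical valuative criterion for integral dependence.

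*Proof.* Let $y_1,\dots,y_\eta$ be the basis of $H$ in $\mathcal L$. Expanding each $h_i$ writes $f$ as a linear combination of *terms* $N_iy^\beta$, each a product of $d$ forms of $\mathcal L$. Put $M_i=N_iy_1^{d-\deg N_i}$, or $M_i=N_i$ if $H=0$.

Take a general linear subspace $U$ of dimension $r+1$. Then $g|_U\ne0$, and every independent set of at most $r+1$ forms of $\mathcal L$ stays independent on $U$. Choose $b\in U$ at which $g$ and all forms of $\mathcal L$ are nonzero. In the $r$-dimensional projective space $\mathbb P(U)$ consider the equations

$$M_1(b)M_i=M_i(b)M_1\quad(i\ge2),\qquad y_1(b)y_j=y_j(b)y_1\quad(j\ge2).$$

There are at most $r-1$ equations, and $b$ satisfies them. So $b$ lies on a component of positive dimension, whose degree is at most $d^{k-1}$ by Bézout's inequality. Cutting by hyperplanes through $b$, we obtain an irreducible curve $C\ni b$ of degree $\kappa\le d^{k-1}$ on which the equations hold. On $C$, every term is a nonzero constant multiple of $M_1$.

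A homogeneous polynomial $G$ has an order of vanishing $\mathrm{ord}_{\mathfrak p}G\geq 0$ at each point $\mathfrak p$ of the normalization of $C$. If $G$ is not identically zero on $C$, these orders sum to $\kappa\deg G$. Since $\deg g<d$, there is a point $\mathfrak p$ with

$$\mathrm{ord}_{\mathfrak p}\,g<\mathrm{ord}_{\mathfrak p}M_1=:m\le d^k.$$

Scan the forms of $\mathcal L$ that vanish at $\mathfrak p$, from the highest order to the lowest. Keep each form that is independent of those already kept. Call the kept forms $\ell_1,\dots,\ell_a$, and set $w_j=\mathrm{ord}_{\mathfrak p}\ell_j\le\kappa$. They have a common zero in $\mathbb P(U)$, so $a\le r$ by the choice of $U$. Also $a\geq1$, since $m\geq 1$.

A form of $\mathcal L$ of order $v>0$ is a combination of the $\ell_j$ with $w_j\ge v$. The orders of the factors of any term add up to $m$. So every term, and hence $f$, lies in $\langle J(\ell,w,m)\rangle$. Every homogeneous member of this ideal has order at least $m$ at $\mathfrak p$, so $g$ is not a member. □

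### 4.2 Finding a Condition in a Low Dimension Subspace

Given $a,w,m$, call a monomial $u^\beta$ in $u=(u_1,\dots,u_t)$ *light* if $\sum_{j\le a}w_j\beta_j<m$. The *light part* of a polynomial is the sum of its terms whose $u$-monomial is light. It is zero exactly when the polynomial lies in $\langle J((u_1,\dots,u_a),w,m)\rangle$. Vectors of length $a$ are padded with zeros to length $t$ when needed.

The conditions that we find need not be defined over $\mathbb F$. To avoid factoring, we represent their coefficients in a finite product of extension fields.

**Definition 4.3.** *Fix $\alpha$. A* test *consists of a nonzero reduced finite dimensional commutative $\mathbb F$-algebra $R$, parameters $a\le r$, $w$ and $m$, a matrix $P\in GL_t(R)$, and forms $\lambda=(\lambda_1,\dots,\lambda_a)$ in $x$ over $R$. We require that after applying any $\mathbb F$-homomorphism $R\to K$,*

$$\lambda_j(\Psi Pu)=u_j\quad(j\le a)\qquad\text{and}\qquad f\in\langle J(\lambda,w,m)\rangle.\tag{3}$$

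*For $g\in\mathbb F[z]$, let $\Lambda(g)$ be the light part of $g(Pu)$. We say that $g$* passes *the test if $\Lambda(g)=0$.*

The map $\Lambda$ is $\mathbb F$-linear, and its kernel is an ideal.

We describe the next algorithm as a computation in $K$. Its systems are solved by Lemma A.1. The whole computation is carried out by Lemma A.2, which supplies $R$.

> **Algorithm 1: Finding a test**
>
> **Input:** $\alpha\in\Omega$ and a nonzero homogeneous $g\in\mathbb F[z]$ of degree $d-1$.
>
> **Output:** A test that $g$ does not pass, or "fail".
>
> 1. For $a=1,\dots,r$ in this order, go over all $w_1,\dots,w_a,m\le d^k$, all light monomials $\mu$ of degree $d-1$, and all choices of $t-a$ rows of a $t\times t$ matrix $P$. Set these rows to the last $t-a$ unit vectors, and leave the others unknown. With one more unknown $\zeta$, form the system
> $$\text{light part of }f(\Psi Pu)=0,\qquad \zeta\cdot\det P\cdot\mathrm{coef}_\mu\, g(Pu)=1.$$
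> 2. Find a solution $P$ of the first solvable system.
> 3. For each unit vector $e_i\in \mathbb F^n$, find $c\in K^a$ such that $f(\Psi P(u-sc)+se_i)$ has zero light part. Set $\lambda_j(e_i)=c_j$.
> 4. Verify (3), using Corollary 3.3, and output the test. If any step cannot be completed, output "fail".

**Lemma 4.4.** *Any output of Algorithm 1 other than "fail" is a test that $g$ does not pass. If $\alpha$ is good, the algorithm does not fail, it runs in time $\mathrm{poly}(n,\log|\mathbb F|)(d+r)^{O(r^6)}$, and $\dim R\le(d+r)^{O(r^6)}$.*

*Proof.* The first claim follows from Step 4 and the equation involving $\zeta$.

Let $\alpha$ be good. Any $a$ independent forms in $z$ can be completed to a basis by $t-a$ of the variables. Therefore a system with parameters $a,w,m$ is solvable, for some choice of rows and of $\mu$, exactly when some ideal $\langle J(\ell,w,m)\rangle$ contains $\varphi(f)$ but not $g$. Here $\ell_j$ is the $j$-th coordinate of $P^{-1}z$. By Lemma 4.2, applied to $\varphi(f)$, Step 2 succeeds.

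Let $A=\mathrm{span}(\ell)$ and $J=J(\ell,w,m)$ for the solution found. We claim that $(A,J)$ is a minimal condition for $\varphi(f)$. Suppose that $\varphi(f)\in\langle J\cap K[A_0]\rangle$ with $A_0\subsetneq A$. Then $A_0\neq 0$, since $\varphi(f)\ne0$.

The spaces $A^{v}=\mathrm{span}\{\ell_j:w_j\ge v\}$ form a chain. So $A$ has a basis that contains a basis of $A_0$ and a basis of every $A^v$. Give each member of this basis the largest weight $v$ for which it lies in $A^v$. The new weighted basis defines the same ideal $J$. Hence $J\cap K[A_0]$ is the ideal of Definition 4.1 for the part of the basis that spans $A_0$. The ideal it generates contains $\varphi(f)$ and not $g$. So a system with a smaller $a$ was solvable, a contradiction.

Step 3 is the system of Lemma 3.5(2), written in the coordinates $u=P^{-1}z+sc$. It therefore has a unique solution, and $\lambda_j=\lambda(\ell_j)$. By Lemma 3.5(1), Step 4 succeeds.

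We turn to the running time. Step 1 examines $(d+r)^{O(r^2)}$ systems, and Step 3 solves $n$ more. Each has $O(r^3)$ unknowns and $(d+r)^{O(r^2)}$ equations of degree at most $d+r$. By Lemma A.1 each costs $(d+r)^{O(r^6)}$ operations. Step 4 costs $\mathrm{poly}(n)(d+r)^{O(r^2)}$ operations.

Roots are extracted only in Steps 2 and 3. Step 2 extracts $O(r^3)$ roots, each of a polynomial with $(d+r)^{O(r^3)}$ distinct roots. In Step 3 the solutions are unique, so each polynomial has just one distinct root. Lemma A.2 now gives both bounds. □

### 4.3 From Tests to a Branching Program

**Lemma 4.5.** *Fix any $\alpha$. Suppose we are given $f(\Psi z)$ and a list of tests such that no nonzero homogeneous $g\in\mathbb F[z]$ of degree $d-1$ passes all of them. Then an ABP for $f$ can be constructed in time polynomial in $n$, $(d+1)^t$ and the size of the input.*

*Proof.* The joint kernel of the maps $\Lambda$ is an ideal. So it contains no nonzero homogeneous polynomial of any degree less than $d$. In each such degree, compute an $\mathbb F$-linear left inverse of the joint map.

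Write

$$G(z,x)=f(\Psi z+x)=\sum_{j=0}^dG_j(z,x),$$

where $G_j$ has degree $j$ in $x$ and degree $d-j$ in $z$. We know $G_0=f(\Psi z)$, and we want $G_d=f(x)$. Let $\gamma_j(x)$ be the vector of coefficients of $G_j$ as a polynomial in $z$.

Consider one test. By (3), for every $j\le a$,

$$\lambda_j\big(\Psi P(u-\lambda(x))+x\big)=u_j-\lambda_j(x)+\lambda_j(x)=u_j.$$

As $f\in\langle J(\lambda,w,m)\rangle$, the polynomial $G(P(u-\lambda(x)),x)$ has zero light part. This holds under every homomorphism $R\to K$. Since $R$ is reduced, it holds over $R$.

Extend $\Lambda$ linearly over $\mathbb F[x]$, and let $[\,\cdot\,]_j$ denote the component of degree $j$ in $x$. Taking this component gives

$$\Lambda(G_j)=-\sum_{i<j}\text{light part of }\big[G_i(P(u-\lambda(x)),x)\big]_j.\tag{4}$$

For $j\ge1$, the $z$-degree of $G_j$ is less than $d$. Expand (4) in an $\mathbb F$-basis of $R$, do this for all tests, and apply the left inverse. We get

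$$\gamma_j(x)=\sum_{i<j}T_{j,i}(x)\,\gamma_i(x)\qquad(1\le j\le d).\tag{5}$$

Each entry of the matrix $T_{j,i}$ is a known $\mathbb F$-linear combination of the $\mathbb F$-coordinates of the products $\lambda(x)^\beta$ with $|\beta|=j-i$, taken over all tests.

Multiplication by $\lambda_j(x)$ on $R$ is represented by a matrix of forms over $\mathbb F$. So each of these coordinates has an ABP of width $\dim R$ and length $O(d)$. Create a vertex for every entry of every $\gamma_j$. Join the source to the entries of $\gamma_0$ by edges with constant labels, and connect the other vertices by the ABPs for the entries of the $T_{j,i}$. By (5), the single vertex of $\gamma_d$ computes $f$. □

### 4.4 The Reconstruction Algorithm

> **Algorithm 2: Reconstruction as a branching program**
>
> **Input:** $n,k,d,\rho$ and a black box for $f$.
>
> **Output:** An ABP computing $f$.
>
> 1. Interpolate $f(\Psi_\alpha z+se_i)$ for all $\alpha\in\Omega$ and $i\le n$.
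> 2. For each $\alpha\in\Omega$, start with an empty list of tests. While some nonzero homogeneous $g$ of degree $d-1$ passes all tests in the list, run Algorithm 1 on $g$ and append its output. If Algorithm 1 fails or exceeds the bounds of Lemma 4.4, go to the next $\alpha$.
> 3. Apply Lemma 4.5 to the first list that is completed.

*Proof of Theorem 1.* By Lemmas 4.4 and 4.5, any completed list yields a correct ABP, whether or not $\alpha$ is good.

The homogeneous polynomials of degree $d-1$ that pass the current list form a linear space, which we compute by Gaussian elimination. Its dimension starts at no more than $(d+1)^t$ and drops with every test. So there are at most $(d+1)^t$ calls to Algorithm 1 for each $\alpha$. For a good $\alpha$ all calls succeed, and the list is completed.

As $|\Omega|=n(d+r)^{O(r^2)}$, the running time is as stated. All queries are made in Step 1, and there are $n^2(d+r)^{O(r^2)}$ of them. □

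## 5 Depth-3 Output over a Fixed Field

In this section we prove Theorem 2. Now $\mathbb F$ is the original fixed field, $p$ is its characteristic, and $k,\rho$ are constants. Let $K$ be an extension of $\mathbb F$ whose size is a sufficiently large polynomial in $n$ and $d$, and take $\Omega\subseteq K$. Set $t=2r^{r+2}+r$.

### 5.1 Finding a Remainder Tree in a Low Dimension Subspace

**Definition 5.1.** *A* node *of depth $a\le r$ is a sequence $\nu=(\ell_1,Q_1,\dots,\ell_a,Q_a)$. The $\ell_j$ are independent forms over $K$, and $Q_j$ is a product of between $1$ and $d$ forms from $\ell_j+\mathrm{span}_{\mathbb F}(\ell_1,\dots,\ell_{j-1})$. Put $A_\nu=\mathrm{span}_K(\ell_1,\dots,\ell_a)$. Let $J_\nu=(Q_1,\dots,Q_a)$ and $\mathfrak m_\nu=(\ell_1,\dots,\ell_a)$, both ideals of $K[A_\nu]$.*

*A* remainder tree *for $f$ is a tree of nodes whose root is the empty sequence. The children of a node $\nu$ extend it by pairs $(\ell_c,Q_c)$ for which the spaces $A_\nu+\ell_c$ are distinct. With $\delta=\sum_c\deg Q_c$, which is $0$ at a leaf, we require $\delta\le d$ and*

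$$f\in\langle J^*_\nu\rangle,\qquad\text{where }J_\nu^*=J_\nu+\mathfrak m_\nu^{\,d-\delta}.\tag{6}$$

A remainder tree has $O(d^r)$ nodes.

**Lemma 5.2.** *For good $\alpha$, a remainder tree for $\varphi(f)$ exists and can be found in polynomial time.*

*Proof.* We first construct a tree for $f$. Begin with a path that adds the pairs $(y,y^d)$, for $y$ in the basis of $H$. Along it $\delta=d$, so (6) is vacuous.

Consider a node $\nu$ at or below the end of this path. If all gates lie in $\langle J_\nu\rangle$, make it a leaf. Otherwise, among the gates outside $\langle J_\nu\rangle$, choose one with the largest number $\delta$ of linear factors outside $A_\nu$. Group these factors as in Lemma 3.2, and scale each group to obtain a child $(\ell_c,Q_c)$. This is possible because all forms of the circuit are defined over $\mathbb F$.

Each gate lies in $\langle J_\nu\rangle$ or in $\langle\mathfrak m_\nu^{d-\delta}\rangle$, so (6) holds. The ideal of every child contains at least one more gate, so the depth is at most $\dim H+k\le r$. A good $\varphi$ maps this tree to a remainder tree for $\varphi(f)$.

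In $t$ variables there are at most $(r+1)\big(|K|^t(d+1)^{|\mathbb F|^r}\big)^r$ nodes, a polynomial number. Going from depth $r$ to depth $0$, decide which nodes are roots of valid subtrees. At a node $\nu$ we have to choose at most one valid child for each space $A_\nu+\ell$, so that the total degree $\delta\le d$ satisfies (6). The attainable totals are found by the usual dynamic program for subset sum. Condition (6) is checked by linear algebra. □

### 5.2 Lifting the Tree

The conditions (6) need not be minimal, and different nodes share forms. So we have to choose the lifts consistently.

**Lemma 5.3.** *For good $\alpha$, any remainder tree for $\varphi(f)$ can be lifted in polynomial time to a remainder tree for $f$.*

*Proof.* For each node, find by enumeration a subspace $A^0_\nu\subseteq A_\nu$ of least dimension with $\varphi(f)\in\langle J_\nu^*\cap K[A_\nu^0]\rangle$. This is a minimal condition. Compute its lift $\lambda^0_\nu$ by Lemma 3.5(2), trying all vectors $c$ for each coordinate.

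Assign to the last form $\ell$ of every non-root node an unknown form $\tilde\ell$ in $x$. These unknowns define linear maps $\lambda_\nu$ on the spaces $A_\nu$. Solve the linear system

$$\varphi(\tilde\ell)=\ell,\qquad \lambda_\nu|_{A^0_\nu}=\lambda_\nu^0\quad\text{for all }\nu.$$

Any solution gives a remainder tree for $f$. Indeed, (6) follows from Lemma 3.5(1). Independence and distinctness hold because they hold after applying $\varphi$.

It remains to show that a solution exists. Suppose $\ell=\varphi(b)$ for some $b$ in an $r^{r+2}$-span. Since $\alpha$ is good, such a $b$ is unique, and we call it the *canonical lift* of $\ell$. The maps $\lambda^0_\nu$ give canonical lifts.

Define, from the leaves upwards,

$$U_\nu=A_\nu^0+\sum_{\mu\text{ child of }\nu}(U_\mu\cap A_\nu).$$

Since $\dim U_\nu\le r$, at most $r$ of the summands suffice to span it. Also, $A^0_\nu$ lies in the image of an $r^2$-span. By induction, at depth $a$ the space $U_\nu$ lies in the image of an $r^{r+2-a}$-span. So the canonical lift is defined and linear on every $U_\nu$.

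Now construct, from the root downwards, right inverses $\lambda_\nu$ of $\varphi$ on $A_\nu$ that are canonical on $U_\nu$. Let $\mu$ be a child of $\nu$. The map $\lambda_\nu$ and the canonical lift on $U_\mu$ agree on $A_\nu\cap U_\mu$, since this space lies in $U_\nu$. They therefore combine into a right inverse on $A_\nu+U_\mu$. As $\varphi$ is onto, this extends to $A_\mu$. The maps so obtained solve the system. □

### 5.3 From a Remainder Tree to a Depth-3 Circuit

**Lemma 5.4.** *Given a remainder tree for $f$ and a black box for $f$, we can construct in polynomial time a depth-3 circuit over $K$ for $f$ with $(prd)^{O(r^2)}$ gates.*

*Proof.* Let $\mathcal O_\nu$ be the ring obtained from $K[x]/\langle J_\nu\rangle$ by inverting all forms outside $A_\nu$. A *fraction* at $\nu$ is a scalar times a product of forms, divided by a product of forms outside $A_\nu$. From the leaves upwards, we compute a sum of fractions $\Phi_\nu$ that equals $f$ in $\mathcal O_\nu$.

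Fix a node and drop its subscript. Let its children be $(\ell_c,Q_c)$, with sums $\Phi_c$, and put $Q=\prod_cQ_c$. Let $D$ be the least power of $p$ exceeding $rd$. The generators of $J$ form a monic triangular system of homogeneous polynomials of degree at most $d$. So $\mathfrak m^{a(d-1)+1}\subseteq J$, and in particular $\gamma^D=0$ in $\mathcal O$ for every $\gamma\in A$.

*The leading coefficient.* Choose $\xi\in K^n$ at which all of $A$ vanishes and no $\ell_c$ vanishes. By (6), the polynomial $f(x+s\xi)\in\mathcal O[s]$ has degree at most $\delta$, and its coefficient of $s^\delta$ is represented by some $h\in K[A]$.

To find $h$, let $\pi$ be a projection of $K^n$ whose kernel is the zero set of $A$. The substitution $x\mapsto\pi x$ fixes $K[A]$ and maps $K[x]$ into it. So we may take $h$ to be the coefficient of $s^\delta$ in $f(\pi x+s\xi)$. Interpolation gives it as a sum of at most $(d+1)^r$ products of forms.

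*A residue formula.* Put $s_c=-\ell_c(x)/\ell_c(\xi)$. Modulo nilpotents, $Q_c(x+s\xi)$ is a nonzero constant times a power of $s-s_c$. The forms $s_c$ and $s_c-s_{c'}$, for $c\neq c'$, lie outside $A$ and so are units. Hence $s$ and the $Q_c(x+s\xi)$ are pairwise comaximal in $\mathcal O[s]$, and their leading coefficients are units.

Decompose $f(x+s\xi)/(sQ(x+s\xi))$ into partial fractions, and compare the coefficients of $s^{-1}$ at infinity. Writing $\theta_c(g)=g(x+(s_c+u)\xi)$, we obtain

$$f=Q\cdot\left(\frac h{Q(\xi)}-\sum_c\mathrm{Res}\,\frac{\theta_c(f)}{(s_c+u)\,\theta_c(Q)}\right),\tag{7}$$

where Res is the coefficient of $u^{-1}$ in $\mathcal O((u))$. At a leaf this just says $f=h$.

If $\ell\notin A+\ell_c$, the constant term of $\theta_c(\ell)$ is a form outside $A$, so $\theta_c(\ell)$ is a unit of $\mathcal O[[u]]$. Also, $\theta_c$ fixes $J$. It follows that $\theta_c(f)-\theta_c(\Phi_c)\in\theta_c(Q_c)\,\mathcal O[[u]]$. This difference contributes no residue. So we may replace $f$ by $\Phi_c$ in the $c$-th summand of (7).

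*Computing the residues.* Each fraction of $\Phi_c$ now contributes the residue of a product of factors $(\gamma+\beta u)^{\pm1}$, where $\gamma$ is a form and $\beta\in K$. The inverted factors are of two kinds.

- Those from $Q_c$ have $\gamma\in A$ and $\beta\ne0$. For them, $(\gamma+\beta u)^{-1}=(\gamma+\beta u)^{D-1}/(\beta u)^D$. Their product has a pole of order at most $d+a(d-1)<D$, since a node with children has depth $a<r$.
- All others have $\gamma\notin A$. By the bound on the pole they matter only modulo $u^D$, where $(\gamma+\beta u)^{-1}\equiv(\gamma+\beta u)^{D-1}/\gamma^D$.

After these replacements, the residue is one coefficient of a polynomial in $u$ that is given as a product of linear factors, divided by a product of forms outside $A$. Interpolating at values $u\in K$ writes it as a sum of fractions. This defines $\Phi_\nu$.

Suppose that the fractions of the children have at most $\Delta\ge d$ factors. Then each produces $O(D\Delta)$ fractions with $O(D\Delta)$ factors. After $r$ levels we have $(prd)^{O(r^2)}$ fractions, each with $(prd)^{O(r)}$ factors. At the root $J=0$, so their sum equals $f$ as a rational function.

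*Removing the divisions.* We follow Strassen [Str73]. Choose $b\in K^n$ at which no denominator vanishes, and substitute $b+s(x-b)$ for $x$. Modulo $s^D$, the inverse of $\ell(b+s(x-b))$ is $\ell(b+s(x-b))^{D-1}/\ell(b)^D$. These replacements give a polynomial $\Theta(x,s)\equiv f(b+s(x-b))\pmod{s^D}$, which is a depth-3 circuit for every fixed $s\in K$.

The sum of the coefficients of $s^0,\dots,s^d$ in $\Theta$ is $f$. By interpolation, $f$ is a linear combination of $(prd)^{O(r)}$ of these circuits. □

### 5.4 The Algorithm

> **Algorithm 3: Reconstruction as a depth-3 circuit**
>
> **Input:** $n,d$ and a black box for $f$.
>
> **Output:** A depth-3 circuit over $K$ computing $f$.
>
> 1. For each $\alpha\in\Omega$, run the procedures of Lemmas 5.2 and 5.3. Verify (6) at every node of the lifted tree, using Corollary 3.3. If anything fails, go to the next $\alpha$.
> 2. Apply Lemma 5.4 to the first tree that is verified.

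*Proof of Theorem 2.* A verified tree is a remainder tree for $f$, so the output is correct. A good $\alpha$ produces such a tree. The set $\Omega$ has polynomial size, and every step takes polynomial time. □

## A Toolbox

Both lemmas below are standard. We prove them in the form that we use. Let $K$ be the algebraic closure of the finite field $\mathbb F$. A *computation in $K$* may use field operations, zero tests and root extractions. A root extraction returns an arbitrary root of a given monic non-constant polynomial.

### A.1 Solving Polynomial Equations

Let $Z\subseteq K^m$ be the zero set of polynomials $p_1,\dots,p_s$ of degree at most $\Delta$, where $\Delta\ge3$. We use two known facts.

- The degrees of the components of $Z$ sum to at most $\Delta^m$ [Hei83].
- If $h$ vanishes on $Z$, then some power of $h$ equals $\sum g_ip_i$ with $\deg g_i\le(1+\deg h)\Delta^{O(m)}$ [Kol88].

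**Lemma A.1.** *Assume $|\mathbb F|>\Delta^m$. With $\mathrm{poly}(s)\Delta^{O(m^2)}$ operations we can decide whether $Z$ is empty, and otherwise find a point of $Z$. The decision uses no root extraction. Finding a point uses at most $m$ extractions, each from a polynomial with at most $\min(|Z|,\Delta^m)$ distinct roots.*

*Proof.* Let $Z_1$ be the projection of $Z$ to the first coordinate $X_1$. By linear algebra, compute the space $V$ of polynomials in $X_1$ alone that equal $\sum g_ip_i$ with $\deg g_i\le\Delta^{cm}$, for a large enough constant $c$. All members of $V$ vanish on $Z_1$.

If $Z_1$ is finite, then $|Z_1|\le\Delta^m$, and $V$ contains a power of $\prod_{\gamma\in Z_1}(X_1-\gamma)$. So the gcd of $V$ has exactly $Z_1$ as its set of roots. If the gcd is $1$, then $Z$ is empty. Otherwise we extract a root.

If $Z_1$ is infinite, then $V=0$. Cutting a component of $Z$ by suitable hyperplanes gives an irreducible curve of degree at most $\Delta^m$ on which $X_1$ is not constant. On the normalization of its projective closure, $X_1$ takes every value, and at most $\Delta^m$ points lie at infinity. So $Z_1$ misses at most $\Delta^m$ values. We try $\Delta^m+1$ values from $\mathbb F$, and apply the emptiness test to each.

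In either case we substitute the value found for $X_1$ and continue with the next coordinate. The degrees do not grow. □

### A.2 Computing Without Factoring

The following is the dynamic evaluation method of [DDD85].

**Lemma A.2.** *Consider a computation in $K$ with inputs from $\mathbb F$. Suppose that it takes at most $T$ steps. Suppose also that in every run the root extraction at step $i$, if there is one, has at most $b_i\geq 1$ distinct roots to choose from, and let $b=\prod b_i$. In time $\mathrm{poly}(T,b,\log|\mathbb F|)$ we can deterministically find a nonzero reduced $\mathbb F$-algebra $R$ with $\dim R\le b$, and outputs in $R$, such that every $\mathbb F$-homomorphism $R\to K$ maps them to the outputs of a valid run.*

*Proof.* Start with $R=\mathbb F$, and store all values in $R$. We maintain that $R$ is nonzero and reduced, and that every homomorphism $R\to K$ yields a valid run so far.

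To test whether $v=0$, check by linear algebra whether $v$ is invertible in $R$. If it is, answer "nonzero". Otherwise replace $R$ by $R/(v)$ and answer "zero". The quotient is again a nonzero product of fields. We divide only by values that were found to be nonzero, and these are invertible.

To extract a root of $\chi$, replace $R$ by $R[X]/(\chi)$ modulo its nilradical, and return $X$. The nilradical is the kernel of the $\mathbb F$-linear map $v\mapsto v^{|\mathbb F|^j}$, where $|\mathbb F|^j$ is at least the dimension of the algebra.

Both steps preserve the invariant. The dimension of $R$ equals the number of homomorphisms $R\to K$. An extraction at step $i$ multiplies this number by at most $b_i$, and a zero test does not increase it. □
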